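# A Cube-Root Law for the RIP of Slowly Modulated Narrow-Band Sampling Clocks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A Nyquist Folding Receiver samples for a time $T$ at the zero crossings of a clock with nominal rate $f_S$ and peak frequency deviation $f_{\rm dev}$. Existing restricted isometry property (RIP) estimates guarantee the recovery of about $\sqrt{f_{\rm dev}T}$ tones. We show that if the modulation is band-limited to $f_{\rm mod}$, the optimal RIP order is, up to a polylogarithmic factor,**

$$S=\sqrt{f_{\rm dev}T}+T f_{\rm dev}^{1/3}f_{\rm mod}^{2/3}.$$

**We assume bin-centered tones, $1/T\le f_{\rm mod}\le f_{\rm dev}\le c_0f_S$ for a small constant $c_0$, and a highest input frequency $f_{\max}$ between $2f_S$ and $f_S^2/f_{\rm dev}$. If also $f_{\rm mod}T\le(f_{\rm dev}T)^{1-\varepsilon}$ and $f_{\max}T\le(f_{\rm dev}T)^{1/\varepsilon}$, then for large $f_{\rm dev}T$ the optimal order is $S$ up to a constant depending only on $\varepsilon$. For clocks limited instead to $W\le f_{\rm dev}T$ monotone frequency sweeps, it is $\sqrt{Wf_{\rm dev}T}$ up to a polylogarithmic factor. The clocks attaining these bounds are random, but they can have far fewer random parameters than the number of tones they recover.**

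## I. INTRODUCTION

A uniform sampler cannot separate two tones whose frequencies differ by a multiple of its rate. Independent random sample times remove this ambiguity and allow the recovery of nearly as many tones as there are samples [3]. Related guarantees hold for the random demodulator [4], its run-length limited variant [5], independently jittered samples [6], and chirp modulation followed by random sampling [7]. Each of these analyses uses at least as many independent random variables as there are tones.

The Nyquist Folding Receiver [2] needs only one oscillator, whose frequency is varied slowly over a narrow range. Maleh and Fudge [1] asked how many tones such a clock can recover. Under a spectral flatness hypothesis, they bounded the RIP constant of order $s$ by $Cs/\sqrt{f_{\rm dev}T}$. Jiang, Chen and Tang [8] later gave RIP and block-RIP estimates by way of Gershgorin's theorem. These are pairwise correlation arguments, so they stop at the square-root scale. Explicit matrices beyond that scale are known [9],[10], but those constructions are not modulated clocks.

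In this work we answer the question of [1] with matching upper and lower bounds, in the narrow-band regime (2) below. The answer depends on how quickly the clock frequency may change. Write $B=f_{\rm dev}T$ and $W=f_{\rm mod}T$. The order $\sqrt B$ of [1] is optimal when $W\le B^{1/4}$. For faster modulations, the correct order is $(BW^2)^{1/3}$, up to logarithms. As far as we know, neither the converse nor the attainability of this order was previously available.

Section II describes the model. Section III gives lower bounds on the RIP constants of every admissible clock. Section IV presents our main tool, a bound for sums of a small number of independent quadratic forms. In Section V we use it to match the lower bounds up to logarithms, and in Section VI we remove the logarithms from the optimal order for band-limited clocks with $W\le B^{1-\varepsilon}$ and polynomially many frequency bins. That step also uses a selection principle of Bourgain [11] and Talagrand [12]. Section VII draws the consequences for recovery algorithms.

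## II. BACKGROUND INFORMATION

We scale time so that $T=1$ and put $K=f_ST$, $B=f_{\rm dev}T$ and $N=f_{\max}T$, with $N$ an integer. Write $e(u)=\exp(2\pi\mathrm iu)$ and $e_n(t)=e(nt)$. A signal is a trigonometric polynomial $x=\sum_{|n|\le N}\hat x_ne_n$. Function norms are taken on $[0,1]$. Let $\Sigma_s$ be the set of signals with at most $s$ non-zero coefficients and $\|x\|_2\le1$.

The clock is $\sin(2\pi\varphi(t))$, where $\varphi(t)=Kt+\theta(t)$ and $\theta$ is Lipschitz with $|\theta'|\le B$. Its rising zero crossings are the times $t_k\in(0,1]$ at which $\varphi$ is an integer. The sensing matrix is

$$\Phi_{kn}=\varphi'(t_k)^{-1/2}e(nt_k),\qquad |n|\le N. \tag{1}$$

At a jump of $\varphi'$ we use its right-hand limit. Replacing the weights in (1) by $K^{-1/2}$ would change $\|\Phi\hat x\|_2^2$ only by a factor within $1\pm B/K$.

**Definition 1:** The RIP constant of order $s$ is
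$$\delta_s=\sup_{x\in\Sigma_s}\big|\,\|\Phi\hat x\|_2^2-\|x\|_2^2\,\big|.$$

We consider two ways of limiting the speed of the modulation. They contain, respectively, the sinusoids and the saw-tooth chirps used in [1].

**Definition 2:** A clock is *band-limited* if $\theta'$ is bounded by $B$ on all of $\mathbb R$ and has spectrum in $[-W,W]$. It is *swept* if $[0,1]$ splits into at most $W$ intervals on each of which $\theta'$ is monotone. We set
$$S=\sqrt B+(BW^2)^{1/3}\quad\text{(band-limited)},\qquad S=\sqrt{BW}\quad\text{(swept)}.$$

**Throughout the paper we assume**

$$1\le W\le B\le c_0K,\qquad 2K\le N\le K^2/B, \tag{2}$$

where $c_0$ is a sufficiently small absolute constant. The last inequality says that each alias within the input band spreads over only a bounded number of Nyquist zones. Note that $S\le2B$.

We put $L=\log N$, which is large by (2). The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute unless a subscript says otherwise.

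## III. LIMITS OF SLOWLY MODULATED CLOCKS

Near a turning point of its instantaneous frequency, a band-limited clock looks uniform for a time of order $(BW^2)^{-1/3}$. A pulse of that duration aliases as it would under uniform sampling. The following theorem, proved in Appendix 1, makes this obstruction precise.

**Theorem 1:** Assume (2). Every band-limited or swept clock satisfies

$$\delta_s\ge c\left(\sqrt{\frac sB}+\frac sS\right),\qquad 2\le s\le S. \tag{3}$$

For $CS\le s\le K$, there is an $s$-sparse signal with $\|x\|_2=1$ and $\|\Phi\hat x\|_2\le CS/s$. For a band-limited clock, there is one with $\|\Phi\hat x\|_2\le C\exp(-cs/S)$.

Splitting this signal in half gives two $\lceil s/2\rceil$-sparse signals at distance one with nearly equal samples. The limitation therefore applies to every decoder.

Exactly periodic clocks can be much worse. Suppose that $\theta$ is a sinusoid of integer frequency $W$ and that $K/W$ is an integer. The columns with $n\in W\mathbb Z$ then have the same Gram matrix as the clock observed for one period. Theorem 1, applied with parameters $K/W$, $B/W$ and $1$, limits the RIP order to $O(\sqrt{f_{\rm dev}/f_{\rm mod}})$, however large $T$ is. We will break the periodicity with a slow random dither.

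## IV. STATISTICAL ANALYSIS OF A FEW INDEPENDENT SEGMENTS

Our clocks will have at most $W$ independent segments, whereas $S$ may be far larger than $W$. We therefore need an estimate that places no lower bound on the number of segments.

**Theorem 2:** Let $X_1,\dots,X_J$, with $J\le N$, be independent random linear functionals on the trigonometric polynomials of degree at most $2N$, real on real polynomials. Suppose that for every such polynomial $f$ and every integer $|d|\le2N$,

$$\mathbb EX_j(f)=0,\qquad \sum_j\mathbb E|X_j(f)|^2\le v\|f\|_2^2,\qquad |X_j(e_d)|\le\mu\ \text{ almost surely}.$$

Then, for each $1\le s\le N$, with probability at least $1-N^{-3}$,

$$\sup_{x\in\Sigma_s}\Big|\sum_jX_j(|x|^2)\Big|\lesssim L^3\sqrt{vs}+L^5\mu s. \tag{4}$$

The proof is in Appendix 2. For $J$ independent uniform sample times, both $v$ and $\mu$ have order $1/J$, and (4) is the Rudelson–Vershynin estimate [3] with extra logarithms. A clock segment contains many samples, and oscillation within it makes $\mu$ much smaller than $1/J$. The triangle inequality would give $J\mu s$. Theorem 2 charges the correlation cost $\mu s$ only once, up to logarithms.

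## V. RIP ANALYSIS OF DITHERED CLOCKS

We now show that both terms of (3) are attained, for all $s$ simultaneously.

**Theorem 3:** Assume (2). Each class of Definition 2 contains a random clock such that, with probability at least $1-1/N$,

$$\delta_s\lesssim L^{7/2}\sqrt{\frac sB}+L^7\frac sS\qquad\text{for all }1\le s\le N. \tag{5}$$

We prepare the proof with four lemmas. The first is the harmonic expansion of the pulse train from [1],[2], with an error bound. Put
$$D(u)=\sum_{0<|\ell|\le N^2}e(\ell u).$$

**Lemma 1:** If $\theta'$ is Lipschitz and $|\theta''|\lesssim K^2$, then for $x\in\Sigma_s$,

$$\|\Phi\hat x\|_2^2-\|x\|_2^2=\int_0^1|x(t)|^2D(\varphi(t))\,dt+O(s/K). \tag{6}$$

*Proof.* Let $\sigma(u)$ be $\lfloor u\rfloor-u+\frac12$ minus its Fourier partial sum of degree $N^2$. Then $\|\sigma\|_\infty\lesssim1$ and $\|\sigma\|_2\lesssim1/N$. The derivative of $\sigma$ is the integer Dirac comb minus $1+D$. The error in (6) is therefore
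$$\int_{(0,1]}\frac{|x|^2}{\varphi'}\,d[\sigma(\varphi)].$$
Integrate by parts. The boundary terms are $O(s/K)$, since $|x|^2\le s$. Also $|(|x|^2/\varphi')'|\lesssim sN/K$ and $\int_0^1|\sigma(\varphi)|\,dt\lesssim1/N$. □

**Lemma 2:** Let $\theta$ be smooth on an interval $I$, with $|\theta'|\le B$ and $\int_I|\theta''|\lesssim B$. Suppose that $|\theta^{(k)}|\ge\lambda^k$ throughout $I$, for $k=2$ or for $k=3$. If $H\ge1$ and $|d|\le3N$, then

$$\sum_{H\le|\ell|\le N^2}\Big|\int_Ie(dt+\ell\varphi(t))\,dt\Big|\lesssim\frac{H^{-1/3}}{\lambda}+\frac LK. \tag{7}$$

The same holds if the integrands are multiplied by a function whose supremum norm and total variation are $O(1)$.

*Proof.* Suppose $|d+\ell K|\le K+2|\ell|B$. Then $|\ell|\le8N/K$, so $|d+\ell K|\le17K$ by (2). There are $O(1)$ such $\ell$. Van der Corput's lemma [16, Ch. VIII] states that $|\int_Ie(\psi)|\le C_k\gamma^{-1/k}$ if $|\psi^{(k)}|\ge\gamma$ and $k\ge2$. Each of these terms is thus $O(H^{-1/3}/\lambda)$.

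For every other $\ell$, the derivative of the phase has modulus at least $|d+\ell K|/2$. Integration by parts bounds the integral by a constant times
$$\frac1{|d+\ell K|}+\frac{|\ell|B}{|d+\ell K|^2}\lesssim\frac1{|d+\ell K|}.$$
These terms sum to $O(L/K)$. Each estimate also holds on subintervals, so a further integration by parts gives the last claim. □

As a first application, take $\theta'(t)=B\sin t$. This single chirp belongs to both classes and has $\theta''\ge B/2$ on $[0,1]$. Since $L\le2\log K$, Lemmas 1 and 2 give

$$\delta_s\lesssim s/\sqrt B, \tag{8}$$

which is the order obtained in [1].

We next define the dither. Let $p,q$ be real functions supported in $[-1,2]$, with $p(u)=1$ and $q(u)=u$ on $[0,1]$. Given a fixed modulation $\theta_0$, an integer $1\le J\le N$ and an amplitude $b>0$, set

$$\theta(t)=\theta_0(t)+\sum_{j=0}^{J-1}\Big[\alpha_jp(Jt-j)+\frac{\beta_j}Jq(Jt-j)\Big]. \tag{9}$$

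Here the $\alpha_j$ are uniform on $[0,1]$, the $\beta_j$ are uniform on $[-b,b]$, and all are independent. Each *cell* $I_j=[j/J,(j+1)/J]$ thus receives a random phase offset and a random frequency offset.

**Lemma 3:** Let $\Omega_\ell=\Omega_{-\ell}$ be fixed measurable subsets of $[0,1]$. For the clock (9), put
$$M=\sum_{0<|\ell|\le N^2}\mathbf 1_{\Omega_\ell}\,e(\ell\varphi).$$
Suppose that $|\int_{I_j}e_dM|\le\mu$ for all $j$, all integers $|d|\le2N$ and all values of the dither. Then, with probability at least $1-1/N$, for all $s\le N$,
$$\sup_{x\in\Sigma_s}\Big|\int_0^1|x|^2M\Big|\lesssim L^{7/2}\sqrt{s/b}+L^5\mu s.$$

*Proof.* Put $X_j(f)=\int_{I_j}fM$. Only the dither variables with indices $j-1,j,j+1$ affect $X_j$. After conditioning on those of odd index, the $X_j$ of even index are independent, and
$$X_j(f)=\sum_\ell e(\ell\alpha_j)\int F_{j\ell}(t)\,e(\ell\beta_j(t-j/J))\,dt,$$
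with fixed functions $|F_{j\ell}|\le|f|\mathbf 1_{I_j}$. Averaging over $\alpha_j$ shows that the summands are centered and orthogonal. Plancherel's theorem in $\beta_j$ then gives
$$\mathbb E|X_j(f)|^2\le\sum_\ell\frac1{2b|\ell|}\int_{I_j}|f|^2.$$
Theorem 2 therefore applies with $v\lesssim L/b$. Treat the odd cells in the same way, and take a union bound over $s$. □

For band-limited clocks we use a sinusoid whose turning points can be moved. The displacements will matter only in Section VI.

**Lemma 4:** There is an absolute $\eta\in(0,1/8)$ with the following property. For any $u_i\in[0,\eta]$, $i\in\mathbb Z$, there is a real function $G$ with spectrum in $[-2,2]$ such that:

1. $|G|\le1/2$ and $|G'|\le2$ on $\mathbb R$.
2. $G'(i+u_i)=0$ for every $i$.
3. $|G''|\ge1$ within distance $1/4$ of $\mathbb Z$, and $|G'|\ge1/2$ elsewhere.

*Proof.* The function $\kappa(u)=\sin^4(\pi u)/(\pi^4u^3)$ has spectrum in $[-2,2]$. It and its first two derivatives are $O((1+|u|)^{-3})$. Also $\kappa'(0)=1$, and $\kappa'$ vanishes at all other integers. Take
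$$G(u)=-\frac{\cos\pi u}\pi+\sum_i\gamma_i\kappa(u-i).$$
Property 2 is a linear system for $\gamma$. Its matrix is within $O(\eta)$ of the identity as an operator on $\ell^\infty$, and its right side is $O(\eta)$. For small $\eta$, it has a solution with $\|\gamma\|_\infty=O(\eta)$. Then $G$ is within $O(\eta)$ of $-\cos(\pi u)/\pi$ in $C^2(\mathbb R)$, which gives properties 1 and 3. □

*Proof of Theorem 3 for swept clocks.* Let $c_1$ be a small absolute constant. If $c_1W<1$, use (8). Otherwise put $J=\lfloor c_1W\rfloor$ and $b=c_1B$. Let $\theta_0'$ be the triangular wave between $\pm B/2$ with corners at the multiples of $1/(2J)$, so that $|\theta_0''|=2BJ$. Choose $p,q$ to be $C^1$ quadratic splines with knots at the multiples of $1/2$.

The first two derivatives of the dither are $O(c_1B)$ and $O(c_1BJ)$. Hence $|\theta'|\le B$, and $\theta'$ is continuous and linear on each of $2J\le W$ intervals, with $BJ\le|\theta''|\le3BJ$. By Lemma 2, Lemma 3 applies to $M=D(\varphi)$ with
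$$\mu\lesssim(BJ)^{-1/2}+L/K\lesssim L/S.$$
Lemma 1 now gives (5). □

*Proof of Theorem 3 for band-limited clocks.* Put $S_0=(BW^2)^{1/3}$ and $n=\lceil10L\rceil$. If $S_0<\sqrt B$ or $W<2n$, then $S\lesssim L\sqrt B$ and (8) suffices. Otherwise set
$$P=W/2,\qquad\theta_0'(t)=BG(Pt),\qquad J=\lfloor W/(2n)\rfloor,$$
with any $G$ from Lemma 4. Call the intervals $|t-i/P|\le1/(4P)$ *turning intervals*.

To define $p,q$, fix smooth functions supported in $[-3/4,7/4]$ that equal $1$ and $u$, respectively, on $[-1/4,5/4]$. Convolve each $n$ times with the uniform density on $[-1/(4n),1/(4n)]$. The results have the support and values required in (9), and their first three derivatives are $O(1)$.

For $k\le3$, the $k$th derivative of the dither is therefore $O((b+J)J^{k-1})$. Here $J\le W/(20L)$. For every $b\le c_1B$ it follows that $|\theta'|\le3B/4$, that $|\theta''|\lesssim BW$, and that

$$|\theta'''|\gtrsim S_0^3\ \text{ on turning intervals},\qquad|\theta''|\gtrsim BW\ge S_0^2\ \text{ elsewhere}. \tag{10}$$

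This modulation is not yet band-limited. Obtain $\tilde\theta$ by deleting the frequencies $|\xi|>W/J$ from $p$ and $q$. At these frequencies $|\xi|\ge2n$, so the convolutions contribute a factor at most $(2n/(\pi|\xi|))^n\le N^{-10}$. Thus $p,q$ change by $O(N^{-10})$ in $C^2(\mathbb R)$, and $\|\tilde\theta-\theta\|_{C^2}\lesssim N^{-7}$.

Consequently $\tilde\theta$ is a band-limited clock. Since $|D'|\lesssim N^4$, Lemma 1 shows that its RIP constants satisfy

$$\delta_s\le\sup_{x\in\Sigma_s}\Big|\int_0^1|x|^2D(\varphi)\Big|+O(s/K), \tag{11}$$

where $\varphi=Kt+\theta$ is still the unfiltered phase.

Finally take $b=c_1B$. Each cell splits into $O(L)$ intervals of length $O(1/W)$ on which one of the bounds (10) holds. Lemma 2 gives $\mu\lesssim L(1/S_0+L/K)\lesssim L^2/S$. Lemma 3 and (11) yield (5). □

## VI. REMOVAL OF THE LOGARITHMIC FACTORS

For a band-limited clock, the largest correlations come from low harmonics near the turning points. Everything else is smaller by a power of $B/W$, which can absorb the logarithms. Treating the turning points separately gives the following result.

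**Theorem 4:** Assume (2), and let $0<\varepsilon<1$, $W\le B^{1-\varepsilon}$ and $N\le B^{1/\varepsilon}$. There is a band-limited clock with

$$\delta_s\le C_\varepsilon\left[\left(\frac sS\right)^{4/5}+B^{-\varepsilon/200}\right]\qquad\text{for all }1\le s\le S. \tag{12}$$

We need turning points on which a sparse signal cannot concentrate. The next lemma is a variant of the selection theorems of Bourgain [11] and Talagrand [12]. Appendix 3 proves it by the greedy method of Burstein, Iosevich and Krause [13].

**Lemma 5:** Let $P\ge1$ and $R\ge2$, and let $Q\ge2$ be an integer. There are $u_i\in[0,\eta]$, $0\le i\le\lceil P\rceil$, such that the points $\tau_i=(i+u_i)/P$ satisfy

$$\sum_i|y(\tau_i)|^2\lesssim\frac{\log Q}{\log R}\,Q^{1/5}\|\hat y\|_{10/9}^2+RP\|\hat y\|_2^2 \tag{13}$$

for every trigonometric polynomial $y$ whose frequencies lie in $Q$ consecutive integers.

*Proof of Theorem 4.* By (8), we may assume that $B$ is large in terms of $\varepsilon$ and that $S_0\ge\sqrt B$. Then $S\le2S_0$ and $W\ge B^{1/4}\ge2n$. Put
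$$\Lambda=(B/W)^{1/6},\qquad Q=\lceil W\Lambda\rceil,\qquad R=\Lambda^{1/2},\qquad b=W\Lambda^3.$$
Thus $S_0=W\Lambda^2$, $B=W\Lambda^6$ and $\Lambda\ge B^{\varepsilon/6}\ge L$.

Choose the $u_i$ by Lemma 5 with $P=W/2$, and set the remaining $u_i$ to zero. Use the band-limited construction of Section V with these displacements and this $b$. Both (10) and (11) hold.

Let $U_i=\{t\in[0,1]:|t-\tau_i|\le1/(2Q)\}$ and $\Omega=\bigcup_iU_i$. These intervals are disjoint, and each lies in a turning interval. Let $D_0$ be the part of $D$ with $|\ell|\le\Lambda^{1/8}$, and write
$$D(\varphi)=\mathbf 1_\Omega D_0(\varphi)+M.$$

*Step 1: the term $M$.* Lemma 4 implies that $|G'(u)|$ is at least half the distance from $u$ to $\{i+u_i\}$. On $[0,1]\setminus\Omega$ we therefore have $|\theta_0''|\gtrsim BW^2/Q\gtrsim W^2\Lambda^5$. The second derivative of the dither is $O(W^2\Lambda^3)$. Hence $|\theta''|\gtrsim\Lambda S_0^2$ there.

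Apply Lemma 2 with this bound to the low harmonics outside $\Omega$. Apply it with (10) and $H=\Lambda^{1/8}$ to the high harmonics. Each cell requires $O(L)$ intervals, and $K\ge S_0\Lambda^4$. Thus $M$ satisfies the hypothesis of Lemma 3 with $\mu\lesssim L^2\Lambda^{-1/24}/S_0$. We may fix the dither so that, for all $s\le S$,

$$\sup_{x\in\Sigma_s}\Big|\int_0^1|x|^2M\Big|\lesssim L^7\Lambda^{-1/24}\le C_\varepsilon B^{-\varepsilon/200}. \tag{14}$$

*Step 2: splitting the signal.* Put
$$\chi(t)=Q^{-1}\sum_{k=0}^{Q-1}e(kt),\qquad\chi_i(t)=\chi(t-\tau_i),\qquad r=10/9.$$
Then $\|\chi\|_2^2=1/Q$. On $U_i$, the function $|\chi_i|$ lies in $[1/2,1]$ and is monotone on either side of $\tau_i$.

Write $x\in\Sigma_s$ as a sum of blocks $x_a$ with frequencies in $[aQ,(a+1)Q)$. Apply (13) to $x_a(\cdot+t)$, multiply by $|\chi(t)|^2$ and integrate. Since $\log Q/\log R\lesssim1/\varepsilon$, we obtain

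$$\sum_i\|\chi_ix_a\|_2^2\lesssim\varepsilon^{-1}Q^{-4/5}\|\hat x_a\|_r^2+\Lambda^{-1/2}\|\hat x_a\|_2^2. \tag{15}$$

Let $y$ be the sum of the blocks for which the first term on the right is at least the second, and let $z=x-y$. For fixed $i$, each frequency occurs in at most two of the products $\chi_ix_a$. Therefore
$$\int_\Omega|z|^2\le4\sum_i\|\chi_iz\|_2^2\lesssim\Lambda^{-1/2}.$$
Since $|D_0|\le2\Lambda^{1/8}$ and $\|y\|_2\le\|x\|_2\le1$, it follows that

$$\Big|\int_\Omega(|x|^2-|y|^2)D_0(\varphi)\Big|\lesssim\Lambda^{-1/8}. \tag{16}$$

Each $\chi_ix_a$ has at most $2Q$ frequencies. For a block of $y$, Hölder's inequality and (15) thus give $\sum_i\|\widehat{\chi_ix_a}\|_r^2\lesssim\varepsilon^{-1}\|\hat x_a\|_r^2$. Summing over these blocks, and using bounded overlap and the triangle inequality in $\ell^{2/r}$, we find

$$\sum_i\|\widehat{\chi_iy}\|_r^2\lesssim\Big[\sum_a\Big(\sum_i\|\widehat{\chi_ix_a}\|_r^2\Big)^{r/2}\Big]^{2/r}\lesssim\varepsilon^{-1}\|\hat x\|_r^2\le\varepsilon^{-1}s^{4/5}. \tag{17}$$

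*Step 3: a single turning point.* For $H=1,2,4,\dots$ with $H\le\Lambda^{1/8}$, let $D_{0,H}$ be the part of $D_0$ with $H\le|\ell|<2H$. Consider the matrix with entries
$$\int_{U_i}|\chi_i|^{-2}D_{0,H}(\varphi)\,e_{k'-k},\qquad-N\le k,k'\le N+Q.$$
It is a compression of multiplication by a function bounded by $O(H)$, so its $\ell^2\to\ell^2$ norm is $O(H)$. By Lemma 2 and (10), its entries are $O(H^{-1/3}/S_0)$. Here the term $L/K\le\Lambda^{-3}/S_0$ has been absorbed.

The Riesz–Thorin theorem bounds its $\ell^{10/9}\to\ell^{10}$ norm by a constant times
$$H^{1/5}\big(H^{-1/3}/S_0\big)^{4/5}=H^{-1/15}S_0^{-4/5}.$$
Evaluate the associated quadratic form at $\widehat{\chi_iy}$, and sum over $H$ and $i$. The dyadic sum converges, so (17) gives

$$\Big|\int_\Omega|y|^2D_0(\varphi)\Big|\lesssim S_0^{-4/5}\sum_i\|\widehat{\chi_iy}\|_r^2\lesssim\varepsilon^{-1}(s/S)^{4/5}. \tag{18}$$

Finally, $s/K\le2\Lambda^{-4}$. Combining (11), (14), (16) and (18) proves (12). □

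## VII. APPLICATION TO SIGNAL RECOVERY

Let $s^*$ be the largest $s$ for which some clock in the given class has $\delta_s\le1/7$. Theorems 1, 3 and 4 immediately give the following.

**Corollary 1:** Under (2), both classes satisfy $\lfloor cS/L^7\rfloor\le s^*\le CS$. Under the hypotheses of Theorem 4, and for $B\ge B_0(\varepsilon)$, the band-limited class satisfies
$$c_\varepsilon\Big(\sqrt B+(BW^2)^{1/3}\Big)\le s^*\le C\Big(\sqrt B+(BW^2)^{1/3}\Big).$$

Both algorithms considered in [1] reach this order. Suppose that $\delta_{26s}<1/6$ and that $\Phi\hat x$ is observed with an error of norm at most $\zeta$. By [17, Theorems 6.12 and 6.25], noise-constrained $\ell^1$ minimization and $24s$ iterations of Orthogonal Matching Pursuit each return a vector $\hat x^\sharp$ with
$$\|\hat x^\sharp-\hat x\|_2\lesssim\zeta+s^{-1/2}\min_{w\ s\text{-sparse}}\|\hat x-w\|_1.$$

For example, let $W=\sqrt B$, with $N$ bounded by a fixed power of $B$. The optimal RIP order for band-limited clocks is then $B^{2/3}$ up to constants, compared with $B^{1/2}$ in (8). The clock that attains it has only $O(\sqrt B)$ random parameters. Alternatively, fix all hardware frequencies subject to (2) and let $T$ grow. Theorem 3 then guarantees the recovery of order $T/\log^7T$ tones, whereas (8) gives order $\sqrt T$.

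## VIII. CONCLUSION

In the regime (2), the smallest attainable RIP constant of order $2\le s\le S$ is $\sqrt{s/B}+s/S$, up to logarithms. The first term is set by the frequency deviation. The second is set by the longest interval on which the clock must look uniform. For band-limited clocks under the hypotheses of Theorem 4, we have determined the largest RIP order up to a constant. We have not removed the logarithms for swept clocks, proved attainability for $N>K^2/B$, or made the clocks explicit.

## APPENDIX 1: PROOF OF THEOREM 1

Write $\langle f,g\rangle_\varphi=\sum_kf(t_k)\overline{g(t_k)}/\varphi'(t_k)$, so that $\|x\|_\varphi=\|\Phi\hat x\|_2$. The sample times are at least $1/(2K)$ apart. The Sobolev inequality on the intervals $[t_k,t_k+1/(2K)]$ gives $\|f\|_\varphi\lesssim\|f\|_2+\|f'\|_2/K$ for $1$-periodic $f$. If $f_m$ is the Fourier partial sum of degree $m$, with $1\le m\le K$, it follows that for every $n\ge1$,

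$$\|f-f_m\|_2+\|f-f_m\|_\varphi\lesssim m^{-n}\|f^{(n)}\|_2. \tag{19}$$

Given an integer $n_0$ and a function $h$ on $[0,1]$ that vanishes at both ends, define $g(t)=h(t)e(\varphi(t)-n_0t)$. Extend both functions periodically. Since $\varphi(t_k)$ is an integer,

$$e_{n_0}g=h\quad\text{at every sample time}. \tag{20}$$

*The term $\sqrt{s/B}$.* Take $h(t)=\sin\pi t$ and $n_0=\lfloor K\rfloor$. Then $\|g\|_2\le1$, $\|g'\|_2\lesssim B$ and $\langle h,1\rangle_\varphi\gtrsim1$. Choose $m=\lceil CB\rceil\le K/4$, with $C$ large. Equations (19) and (20) give $|\langle e_{n_0}g_m,1\rangle_\varphi|\gtrsim1$. By the Cauchy–Schwarz inequality,
$$\sum_{|k-n_0|\le m}|\langle e_k,e_0\rangle_\varphi|^2\gtrsim1.$$
These inner products are $2m+1$ off-diagonal entries in one row of $\Phi^*\Phi$. The $s-1$ largest have squared sum at least $c(s-1)/B$. They lie in one row of an $s\times s$ principal submatrix of $\Phi^*\Phi-I$. Hence $\delta_s\gtrsim\sqrt{s/B}$.

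*A nearly uniform interval.* Put $\lambda=10S$. We claim that $\theta'$ varies by $O(\lambda)$ on some interval $I=(t_0,t_0+1/\lambda)\subset[0,1]$.

For a swept clock, the total variation of $\theta'$ is at most $4BW$, including jumps. One of $\lfloor\lambda\rfloor$ disjoint intervals of length $1/\lambda$ therefore has variation at most $8BW/\lambda\le\lambda$.

For a band-limited clock, the mean value theorem gives $t_0\in[1/4,1/2]$ with $|\theta''(t_0)|\le8B$. The function $\theta$ is entire. Bernstein's inequality and the growth bound for functions of exponential type give
$$|\theta'''(z)|\le(2\pi W)^2B\exp(2\pi W|\operatorname{Im}z|).$$
Since $W\le S$, Taylor's formula yields

$$|\theta'(z)-\theta'(t_0)|\lesssim\frac B\lambda+\frac{BW^2}{\lambda^2}\lesssim\lambda\qquad\text{for }|z-t_0|\le2/\lambda. \tag{21}$$

This proves the claim.

*The nearly invisible signal.* Let $n_0$ be an integer nearest to $K+\theta'(t_0+)$. Take $h(t)=\sqrt{2\lambda}\sin(\pi\lambda(t-t_0))$ on $I$, and $h=0$ elsewhere. Then $\|h\|_2=1$ and $\|h'\|_2+\|g'\|_2\lesssim\lambda$. For $CS\le s\le K$, put
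$$m=\lfloor(s-2)/4\rfloor,\qquad x=h_m-e_{n_0}g_m.$$
The two terms have disjoint spectra within $[-N,N]$, and at most $s$ frequencies in total. By (19), $\|x\|_2\ge\|h_m\|_2\ge1/2$. By (19) and (20), $\|x\|_\varphi\lesssim S/s$. Normalizing $x$ gives the stated signal.

In particular, $\delta_{s_1}\ge1/2$ for some $s_1=\lceil C'S\rceil\le K$. Needell and Tropp [18, Corollary 3.4] show that $\delta_{kr}\le k\delta_{2r}$ for positive integers $k,r$. For $2\le s\le S$, take $r=\lfloor s/2\rfloor$ and $k=\lceil s_1/r\rceil$. This gives $\delta_s\gtrsim s/S$ and completes (3).

*The exponential bound.* For a band-limited clock, (21) shows that $e(\varphi(z)-n_0z)$ is $O(1)$ on the disc $|z-t_0|\le2/\lambda$. By Cauchy's estimates, its $k$th derivative is $O(k!\lambda^k)$ on $I$.

Let $n=\lfloor m/(15\lambda)\rfloor\ge1$. Redefine $h$ as the indicator of the middle third of $I$, convolved $n$ times with the centered uniform density of width $1/(2n\lambda)$, and normalized in $L^2$. It is supported in $I$, and $|h^{(k)}|\le3\sqrt\lambda(4n\lambda)^k$ for $k\le n$. Leibniz's rule gives
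$$\|h^{(n)}\|_2+\|g^{(n)}\|_2\lesssim(5n\lambda)^n.$$
Define $x$ as before. Then (19) and (20) give $\|x\|_2\ge1/2$ and $\|x\|_\varphi\lesssim3^{-n}\lesssim\exp(-cs/S)$. □

## APPENDIX 2: PROOF OF THEOREM 2

Put $Z_j(x)=X_j(|x|^2)$, so that $|Z_j(x)|\le\mu s$ on $\Sigma_s$. Let $\epsilon_j$ be independent random signs, and define
$$\rho=\mathbb E\sup_{x\in\Sigma_s}\Big|\sum_j\epsilon_jZ_j(x)\Big|<\infty.$$
We bound $\rho$ by chaining along two families of partitions. Both come from Maurey's empirical method, which was used for RIP estimates in [3],[14]. The main point is Step 3, where the error decays like $1/r$ rather than $1/\sqrt r$.

*Step 1: a linear estimate.* Let $V$ be the supremum of $\sum_j|X_j(f)|^2$ over all $s$-sparse $f$ of degree at most $2N$ with $\|f\|_2\le1$. For fixed functionals with $|X_j(e_d)|\le\mu$, the Rudelson–Vershynin lemma ([3], see also [4]) states that
$$\mathbb E_\epsilon\sup_f\Big|\sum_j\epsilon_j|X_j(f)|^2\Big|\lesssim\mu\sqrt s\,L^2\sqrt V,$$
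with the supremum over the same $f$. Symmetrization gives $\mathbb EV\le v+C\mu\sqrt sL^2\sqrt{\mathbb EV}$. Hence

$$\mathbb EV\lesssim v+\mu^2sL^4. \tag{22}$$

*Step 2: fixed partitions.* Each $x\in\Sigma_s$ is the mean of a random function $Y$ taking values among the $8N+4$ functions $\sqrt{2s}\,\omega e_n$, where $\omega^4=1$ and $|n|\le N$. Let $x_1$ be the average of $r$ independent copies of $Y$. It has at most $\exp(CrL)$ possible values.

The supremum norm of a polynomial of degree $N$ is comparable to its maximum on a grid of $O(N)$ points. Hoeffding's inequality therefore gives $\mathbb E\|x_1-x\|_\infty\lesssim\sqrt{sL/r}$. Thus $\Sigma_s$ has a non-random partition $\mathcal A_r$ into at most $\exp(CrL)$ parts, each of supremum-norm diameter $O(\sqrt{sL/r})$. For $x,y$ in the same part,

$$\sum_j\mathbb E|Z_j(x)-Z_j(y)|^2\le v\big\||x|^2-|y|^2\big\|_2^2\le4v\|x-y\|_\infty^2\lesssim\frac{vsL}r. \tag{23}$$

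*Step 3: partitions depending on the functionals.* Fix the $X_j$, and let $x_2$ be an independent copy of $x_1$. Then $X_j(x_1\bar x_2)-Z_j(x)=\xi_j+\xi_j'$, where
$$\xi_j=X_j\big((x_1-x)\bar x+x\overline{(x_2-x)}\big),\qquad\xi_j'=X_j\big((x_1-x)\overline{(x_2-x)}\big).$$

The products $Y\bar x$ and $x\bar Y$ are $s$-sparse and have norm at most $\sqrt{2s}$. Taking variances over the copies of $Y$ gives $\mathbb E\|\xi\|_2^2\le4sV/r$.

The term $\xi_j'$ is $r^{-2}$ times a double sum over the two families of copies. Each summand is bounded by $6\mu s$ and is centered in each variable separately. For independent, identically distributed, centered variables $\vartheta_k$, symmetrization and Khintchine's inequality give
$$\Big(\mathbb E\Big|\sum_{k\le r}\vartheta_k\Big|^L\Big)^{1/L}\lesssim\sqrt{Lr}\,\big(\mathbb E|\vartheta_1|^L\big)^{1/L}.$$
Apply this conditionally to each family in turn. We get $(\mathbb E|\xi_j'|^L)^{1/L}\lesssim L\mu s/r$. Since $J\le N$, this implies $\mathbb E\|\xi'\|_\infty\lesssim L\mu s/r$.

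Some realization of $(x_1,x_2)$ therefore satisfies both
$$\|\xi\|_2\le C\sqrt{sV/r},\qquad\|\xi'\|_\infty\le CL\mu s/r.$$
Round each $\operatorname{Re}\xi_j$ toward zero to a multiple of $C\sqrt{sV}/r$. The resulting integer multipliers have squared sum at most $r$, so there are at most $(2J+1)^r$ possible rounded vectors.

Label $x$ by $x_1$, $x_2$ and the rounded vector. The labels define a partition $\mathcal B_r$ of $\Sigma_s$ into at most $\exp(CrL)$ parts. Within each part,

$$\max_j|Z_j(x)-Z_j(y)|\le A/r,\qquad A=C\big(L\mu s+\sqrt{sV}\big). \tag{24}$$

By (22), $\mathbb EA^2\le a^2$ for the non-random number $a=C(\sqrt{vs}+L^2\mu s)$. For $r=1$ we take both partitions to be trivial, and (23) and (24) still hold.

*Step 4: combining the partitions.* The function $\psi(z)=\min(z^2,a^2/r^2)$ vanishes at zero and has Lipschitz constant $2a/r$. Let
$$\Gamma_r=\sup\sum_j\psi\big(Z_j(x)-Z_j(y)\big),$$
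where $x,y$ range over pairs in the same part of $\mathcal A_r$. This index set is non-random.

The contraction principle [15, Theorem 4.12] says that applying such a function coordinatewise increases a Rademacher average by at most twice its Lipschitz constant. Together with symmetrization and (23), it gives
$$\mathbb E\Gamma_r\lesssim(vsL+a\rho)/r.$$
If $x,y$ also share a part of $\mathcal B_r$, then (24) implies
$$\|Z(x)-Z(y)\|_2\le\Delta_r:=(1+A/a)\sqrt{\Gamma_r}.$$
By the Cauchy–Schwarz inequality,

$$\mathbb E\Delta_r\lesssim\sqrt{(vsL+a\rho)/r}. \tag{25}$$

*Step 5: chaining.* Condition on the $X_j$. Let $r$ run through $1,2,4,\dots,r_0$, where $J\le r_0<2J$. Choose a representative of each part of the common refinement of $\mathcal A_r$ and $\mathcal B_r$. Let $\pi_rx$ be the representative of $x$, with $\pi_1x=0$.

There are at most $\exp(CrL)$ vectors $Z(\pi_{2r}x)-Z(\pi_rx)$, each of norm at most $\Delta_r+\Delta_{2r}$. The expected maximum modulus of their signed sums is $O(\sqrt{rL}(\Delta_r+\Delta_{2r}))$. The remainder $Z(x)-Z(\pi_{r_0}x)$ contributes at most $\sqrt J\Delta_{r_0}$. Summing over the $O(L)$ levels and using (25), we obtain
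$$\rho\lesssim\sum_r\sqrt{rL}\,\mathbb E\Delta_r\lesssim L^{3/2}\sqrt{vsL+a\rho}.$$
Solving for $\rho$ gives
$$\rho\lesssim L^2\sqrt{vs}+L^3a\lesssim L^3\sqrt{vs}+L^5\mu s.$$

By symmetrization, the supremum $\mathcal Z$ in (4) has mean at most $2\rho$. We finish with Talagrand's concentration inequality in the form of [19]. For a supremum of sums of independent centered terms, each bounded by $U$ and with total variance at most $\sigma^2$, it gives
$$\mathbb P\big(\mathcal Z>2\mathbb E\mathcal Z+C\sigma\sqrt u+CUu\big)\le\exp(-u).$$
Here $U=\mu s$ and $\sigma^2=vs$ are admissible. Taking $u=3L$ proves (4). □

## APPENDIX 3: PROOF OF LEMMA 5

We may assume that $y$ has frequencies in $\{0,\dots,Q-1\}$ and that $X=Q^{1/10}\hat y$ has unit $\ell^{10/9}$ norm. The vector $z_t=Q^{-1/10}(e(kt))_{0\le k<Q}$ has unit $\ell^{10}$ norm. With the bilinear dot product, $y(t)=X\cdot z_t$, so $|y|\le1$.

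Let $F(w)=\frac12\|w\|_{10}^2$ on $\mathbb C^Q$, and write its derivative at $w$ as $z\mapsto\operatorname{Re}(w^*\cdot z)$. Differentiating twice along a line and using Hölder's inequality gives
$$F(w+z)\le F(w)+\operatorname{Re}(w^*\cdot z)+\tfrac92\|z\|_{10}^2.$$
Put $y_w(t)=w^*\cdot z_t$ and $\Psi(w)=\operatorname{Re}(X\cdot w)-F(w)$. Then $\Psi(0)=0$ and $\Psi\le1/2$.

Starting from $w=0$, run stages $m=0,1,2,\dots$ with $u=2^{-m}$. As long as some point $t$ of the grid $\{k/(7Q):0\le k<7Q\}$ has $|y(t)-y_w(t)|>u$, choose a fourth root of unity $\omega$ with
$$\operatorname{Re}\big[\omega(y(t)-y_w(t))\big]\ge u/\sqrt2,$$
and add $(u/20)\omega z_t$ to $w$. Each update increases $\Psi$ by at least
$$\frac{u^2}{20\sqrt2}-\frac{9u^2}{800}\ge\frac{u^2}{50}.$$
If stage $m$ makes $k_m$ updates, it follows that $\sum_m4^{-m}k_m\le25$.

At the end of stage $m$, Bernstein's inequality gives $\|y-y_w\|_\infty\le2\cdot2^{-m}$. The periodic set $E_m=\{|y_w|>4\cdot2^{-m}\}$ therefore satisfies

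$$\{|y|>6\cdot2^{-m}\}\subset E_m\subset\{|y|>2\cdot2^{-m}\}. \tag{26}$$

Record each update by its pair $(t,\omega)$, and each end of a stage by one further symbol. Then $E_m$ is determined by a word of length $n_m=\sum_{m'\le m}(k_{m'}+1)$ over $28Q+1$ letters. Moreover, $\sum_m4^{-m}n_m\lesssim1$.

Now draw the $u_i$ independently and uniformly from $[0,\eta]$. For a periodic set $E$ of measure $|E|$ per period, let $\nu(E)=\#\{i:\tau_i\in E\}$. This is a sum of independent indicators with mean $O(P|E|)$. Hence $\mathbb ER^{\nu(E)}\le\exp(CRP|E|)$. If $E$ is determined by a word of length $n$, Markov's inequality shows that

$$\nu(E)\log R\le CRP|E|+n\log(84Q+3) \tag{27}$$

fails with probability at most $(84Q+3)^{-n}$. The sum of these probabilities over all non-empty words is at most $\sum_{n\ge1}3^{-n}=1/2$. We may therefore fix the $u_i$ so that (27) holds for every word, and hence for every $y$.

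By (26) and (27),
$$\sum_i|y(\tau_i)|^2\lesssim\sum_m4^{-m}\nu(E_m)\lesssim\frac{\log Q}{\log R}+RP\sum_m4^{-m}|E_m|\lesssim\frac{\log Q}{\log R}+RP\|y\|_2^2.$$
Undoing the normalization gives (13). □
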